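# A TIGHT TIME-MEMORY TRADEOFF FOR DOMINANCE PRUNING IN BLACK-BOX BRANCH-AND-BOUND, WITH AN APPLICATION TO PROJECT SCHEDULING

Claude

*Autonomous unpublished manuscript*

Dominance rules, such as the cutset rule for resource-constrained project scheduling, are normally applied by storing partial solutions. We determine what such a rule is worth when there is too little memory to store them. Consider a tree of depth $n$ and degree $b$, with a transitive dominance relation that is inherited under branching and leaves at most $W$ inequivalent undominated nodes on each level. For every $s\ge1$, a deterministic procedure is described that stores $O(nbs)$ nodes and makes at most $nbWr^2\exp\sqrt{2n\ln b\,\ln r}$ node expansions, where $r=(n+1)\lceil W/s\rceil$. A matching worst-case lower bound is proved for all randomized procedures that learn about the problem only by expanding nodes. For memory between a polynomial in $nb$ and $W$ divided by such a polynomial, the bounds agree, including the constant 2, up to factors polynomial in $W$ in time and polynomial in $nb$ in memory. The procedure applies to the cutset rule for every project when activities are scheduled one at a time. The lower bound holds for projects with many resource types, for procedures that see the resource constraints only through the minimal delaying alternatives that respect the deadline.

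(PROJECT SCHEDULING; BRANCH-AND-BOUND; DOMINANCE RULES; TIME-MEMORY TRADEOFFS)

## 1. Introduction

The resource-constrained project scheduling problem asks for a shortest schedule for activities that have fixed durations, obey precedence constraints, may not be interrupted, and share resources of constant availability. Many exact procedures for it rely on dominance pruning: a partial schedule is discarded when another one can be completed at least as well. The other partial schedule has to be at hand, so pruning costs memory. This paper asks how much of the saving in time can be kept when that memory is not available.

Stinson et al. (1978) used dominance in a best-first search and regarded it as unsuited to depth-first search. Demeulemeester and Herroelen (1992) showed that the two can be combined. Their depth-first procedure branches on minimal delaying alternatives and saves partial schedules for a cutset dominance rule, which by itself divided their average solution time by about six. The saved schedules accumulate, however, and storage has remained a concern (Demeulemeester and Herroelen 1997, Sprecher 2000, Cohen et al. 2026). The same difficulty arises for the general dominance relations of Ibaraki (1977).

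The price of limited memory is understood for two weaker kinds of pruning. With lower bounds alone, best-first search can be simulated in nearly linear time and very little space (Karp et al. 1986, Borst et al. 2022). When identical states are merged, the search becomes a reachability problem in a graph of $N$ states. It can then be solved in time $N^{O(\log N)}$ while holding $O(\log N)$ states (Savitch 1970, Cook and Rackoff 1980). Edmonds et al. (1999) proved this essentially optimal for automata that move pebbles through the graph.

These results do not cover dominance. Savitch's method restarts the search from intermediate nodes. The subtree of one node may contain exponentially many incomparable nodes, even though nearly all of them are dominated from elsewhere. Frontier methods still store a whole level (Korf et al. 2005, Zhou and Hansen 2006), and iterative deepening can lose an exponential factor (Mahanti et al. 1992). The space lower bounds of Chen et al. (2016) concern dynamic programs that read their input once. We know of no earlier time-memory tradeoff for general dominance relations.

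We give such a tradeoff and prove it tight for procedures that access the problem by expanding nodes. Let $W$ bound the number of inequivalent undominated nodes per level, and let the memory be $S$ bits, with $S$ well below $W$. Apart from the polynomial factors specified in §3, the worst-case number of expansions is

$$\exp\sqrt{2\,\ln (b^n)\,\ln (W/S)}.$$

Thus a procedure with almost no memory can obtain a large benefit from dominance, but in the worst case it cannot approach the quasi-polynomial cost that is possible for identical states. The procedure is developed in §2 and the lower bounds in §3. Conclusions follow in §4.

## 2. A Limited-Memory Procedure

We fix a target for the objective and regard nodes whose lower bound exceeds it as deleted. A *search problem* of depth $n\ge2$ and degree $b\ge2$ is then a rooted tree whose nodes lie on levels $0,\dots,n$ and have at most $b$ ordered children each. The nodes on level $n$ are its *solutions*. Each node carries a *state*, and *expanding* a node reveals the states of its children.

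A known rule decides from the states of two nodes on the same level whether one *dominates* the other. The relation is reflexive and transitive. As is customary (see Ibaraki 1977), it is also inherited:

$$\text{if } x \text{ dominates } y, \text{ then every child of } y \text{ is dominated by a child of } x. \tag{1}$$

Nodes that dominate each other are *equivalent*. Dominance between inequivalent nodes is *strict*. A node is *undominated* if no node strictly dominates it. The *width* is the largest number of equivalence classes of undominated nodes on one level.

If the width is at most $W$, breadth-first search solves the problem with at most $nW$ expansions, by keeping one node from each undominated class. Complete enumeration needs little storage but may meet $b^n$ nodes. The function that governs the cases in between is

$$\Phi(r)=\exp\sqrt{2n\ln b\,\ln r}. \tag{2}$$

### 2.1. *The Search Process*

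Choose *checkpoints* $0=\ell_0<\ell_1<\dots<\ell_D=n$, which divide the levels into blocks. We define a set $P_\ell$ of *survivors* on each level, beginning with $P_0=\{\text{root}\}$. For $\ell_{t-1}\le\ell\le\ell_t$, let $Z_\ell$ be the list of all level-$\ell$ descendants of the members of $P_{\ell_{t-1}}$, in a fixed order. A node counts as its own descendant.

Within block $t$, nodes are tested against these unpruned lists. The lists are long, but they can be regenerated from the preceding checkpoint without any pruning decision inside the block. The depth of the recursion is therefore $D$ rather than $n$. Checkpoint levels were used for reachability by Barnes et al. (1998); here they are regenerated instead of stored.

Equivalent nodes require care, since there is no table in which to record that a class has been seen. Let $y$ lie on level $\ell+1$, where $\ell_{t-1}\le\ell<\ell_t$. Scan those members of $Z_\ell$ that have a child dominating $y$. Hold the first one, and replace the held node whenever a later one strictly dominates it. The node held at the end is the *sponsor* of $y$.

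A child $y$ of a survivor $x\in P_\ell$ belongs to $P_{\ell+1}$ if it passes three tests:

(a) no member of $Z_{\ell+1}$ strictly dominates $y$;

(b) the sponsor of $y$ is equivalent to $x$;

(c) no earlier child of $x$ is equivalent to $y$.

**THEOREM 1.** *Each $P_\ell$ consists of exactly one node from every class of undominated nodes on level $\ell$.*

PROOF. Given in Appendix 1.

A single pass through $Z_\ell$ and its children thus decides whether a node survives, and one pass can serve a whole batch of nodes.

### 2.2. *The Algorithm*

Let $s\ge1$ be the batch size and put $r=(n+1)\lceil W/s\rceil$. Block $t$ has length

$$k_t=1+\lfloor (t-1)\log_b r\rfloor,$$

except that the last block is cut off at level $n$. Early blocks are short because they are regenerated most often.

Generator $G_0$ outputs the root. For $t\ge1$, generator $G_t$ outputs the members of $P_{\ell_t}$ one at a time, as follows.

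*Step* 1. Create an empty buffer $B_\ell$ for each $\ell_{t-1}\le\ell<\ell_t$. Set $q=0$ and declare the input open.

*Step* 2. If some buffer holds at least $s$ nodes, choose the deepest such buffer and go to Step 4. Otherwise, if the input is open, go to Step 3. Otherwise choose the shallowest nonempty buffer and go to Step 4, or stop if there is none.

*Step* 3. Run $G_{t-1}$ from its beginning. Copy its outputs numbered $q+1,\dots,q+s$, as far as they exist, into $B_{\ell_{t-1}}$. Increase $q$ by $s$. If $G_{t-1}$ had at most $q$ outputs, close the input. Go to Step 2.

*Step* 4. Remove a batch of $s$ nodes from the chosen buffer $B_\ell$, or all its nodes if there are fewer, and expand them. Run $G_{t-1}$ from its beginning. Whenever it outputs a node, suspend it and enumerate that node's descendants depth-first down to level $\ell+1$. Use this pass to apply tests (a)–(c) to all children of the batch.

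*Step* 5. If $\ell+1=\ell_t$, output the surviving children. Otherwise append them to $B_{\ell+1}$. Go to Step 2.

The procedure runs $G_D$. By Theorem 1, it produces a solution if one exists. This remains true if $W$ underestimates the width, since $W$ only determines the block lengths.

**THEOREM 2.** *On a search problem of width at most $W$, the procedure makes at most $nbWr^2\,\Phi(r)$ expansions, where $r=(n+1)\lceil W/s\rceil$. It makes $O(sb^2)$ dominance tests per expansion and stores $O(nbs)$ nodes and $O(n)$ counters.*

PROOF. Given in Appendix 1.

In particular, $s=1$ gives $(b^n)^{o(1)}$ expansions whenever $nW=(b^n)^{o(1)}$.

Now consider a project with $n$ activities of positive integer duration, each of which fits the resources by itself. We use the usual branching on one activity at a time (see Sprecher 2000). A node of the *activity tree* is a partial schedule with finish times $f_i$ and latest start time $m$; the root is empty and has $m=0$. A child adds one activity whose predecessors are scheduled, at its earliest feasible time not before $m$.

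The *critical path bound* of a node is the earliest end of the project if the unscheduled activities start no earlier than $m$ and need no resources. Nodes whose bound exceeds a deadline $z$ are deleted.

The *cutset rule* of Demeulemeester and Herroelen (1992, Theorem 4) compares partial schedules that contain the same activities. It declares that $(m,f)$ dominates $(m',f')$ if

$$m\le m' \quad\text{and}\quad f_i\le\max\{m',f_i'\}\ \text{ for every scheduled activity } i. \tag{3}$$

**THEOREM 3.** *Let the durations sum to $d$, and let at most $b$ activities be pairwise unrelated by precedence. Let $W$ be a known bound on the width of the activity tree under (3) when $z$ is the optimal duration. Then an optimal schedule is found by $O(\log d)$ runs of the procedure, each limited to the number of expansions in Theorem 2. For $s=1$, the memory is polynomial in the input length, and the time is at most $\Phi((n+1)W)$ times a polynomial in $W$ and the input length.*

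PROOF. Given in Appendix 1.

### 2.3. *Numerical Example*

Three unrelated activities A, B and C have durations 1, 2 and 1. They need 1, 1 and 2 units of a resource of availability 2. With deadline 4, no node is deleted. A node is written as the sequence in which its activities were added.

On level 2, AB and BA are equivalent and all other pairs are incomparable. On level 3, the undominated classes are {ABC, BAC} and {CAB, CBA}. The width is 5. With $b=3$ and $s=1$ we have $r=20$, and the checkpoints are 0, 1 and 3.

Generator $G_2$ first fetches A. Its children AB and AC survive, and so does ABC. To test ACB, Step 4 regenerates A, B and C and scans their descendants. It finds that CAB strictly dominates ACB. The main search has not yet reached C, so a table of previously explored nodes would not have contained this schedule.

Next B is fetched. Node BA fails test (b), because its sponsor is A. Node BC survives, but BCA fails test (a). Finally C is fetched. Nodes CA, CB and CAB survive, while CBA fails test (b) because its sponsor is CA. The outputs are ABC and CAB, both of duration 3.

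## 3. Lower Bound Results

For the lower bounds we allow a much wider class of procedures. In one *expansion*, a procedure may name any sequence of child numbers. The sequence is followed from the root for as long as it is valid. The nodes on this path are *visited*, and the states of all their children are returned. A procedure *finds a solution* when it visits one.

A procedure *has $S$ bits of memory* if it retains only an $S$-bit string between expansions. Its next request, and its update of the string after the answer, may be arbitrary functions that also depend on the number of expansions made and on a random seed of unlimited length. Computation is free. The model includes every search order, table replacement policy and compression of saved states. Its one restriction is that the procedure learns about the particular problem only through expansions.

**THEOREM 4.** *Let $n,b\ge2$, $W$ and $S\ge n\log_2b$ be integers with $r=\lfloor W/(5n^2b^2S)\rfloor\ge2$. There are a number $M\ge W^{-4}\Phi(r)$ and a distribution on solvable search problems of depth $n$, degree $b$ and width at most $W$ with these properties:*

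(i) *States are subsets of a set of at most $nb$ elements, and $x$ dominates $y$ when the state of $x$ is contained in that of $y$.*

(ii) *Every procedure with $S$ bits of memory that makes fewer than $M$ expansions finds a solution with probability less than $1/2$.*

(iii) *Every problem has at most $W^3M$ nodes.*

PROOF. Given in Appendix 1.

By (iii), no such procedure improves on complete enumeration of these problems by more than a factor polynomial in $W$.

The construction is a sequence of stages. In each stage, the nodes that expose a wrong turn are scattered over the other branches of the tree. A procedure must either enumerate the stage or repeatedly rebuild the preceding one. The union bound over memory contents follows Borodin and Cook (1982). Recursive subdivision of time was used by Edmonds et al. (1999) and Beame et al. (2012), and forced recomputation of random labels by Dwork et al. (2005).

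To compare the two bounds, let $T^*$ be the least number of expansions within which some procedure with $S$ bits succeeds, with probability at least $1/2$, on every solvable problem of depth $n$, degree $b$ and width at most $W$ that satisfies (i). A node of such a problem can be recorded in $O(nb)$ bits, so the procedure of §2 uses $O(n^2b^2s)$ bits. Taking $s$ as large as the memory permits, Theorems 2 and 4 give the following result.

**COROLLARY.** *There is an absolute constant $c$ such that, for $cn^2b^2\le S\le W/(10n^2b^2)$,*

$$W^{-4}\,\Phi\!\left(\left\lfloor\frac{W}{5n^2b^2S}\right\rfloor\right)\ \le\ T^*\ \le\ W^{c}\,\Phi\!\left(\frac{cn^3b^2W}{S}\right).$$

*If in addition $\ln(nb)=o(\ln(W/S))$ and $\ln W=o(\ln\Phi(W/S))$, then*

$$\ln T^*=(1+o(1))\sqrt{2n\ln b\,\ln(W/S)}.$$

The hard problems occur as actual project scheduling trees. In the scheme of Demeulemeester and Herroelen (1992), all eligible activities are started tentatively at each completion time. A resource conflict creates one branch for each minimal set of activities whose delay resolves it, and the delayed activities wait for the next completion. We call this the *delaying tree*, after deleting the branches whose critical path bound exceeds the deadline. The level of a node is the number of conflicts resolved.

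**THEOREM 5.** *The problems in Theorem 4 can be taken to be delaying trees of projects, with alternatives listed in a suitable order, the optimal duration as deadline, and the cutset rule (3) as dominance relation. The projects share one network of $O(n^2b)$ activities of durations 1 and 2, and have $O(n^3b^2W)$ resource types. Hence (ii) holds for procedures that know the network and the optimal duration but learn about the resource constraints only by expanding nodes of this tree.*

PROOF. Given in Appendix 1.

For example, take $b=2$, $S=n^a$ and $W=n^{a+3}$ for a fixed integer $a\ge1$. The projects have polynomial size, and breadth-first search with the cutset rule needs at most $n^{a+4}$ expansions. With $n^a$ bits, every procedure in the model needs $\exp\Omega(\sqrt{n\ln n})$.

Large states are not essential. About half of the exponent remains when nodes are compared on only two numbers, as in bicriteria labeling procedures.

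**THEOREM 6.** *Let $n,b\ge2$, $W$ and $S\ge n\log_2b$ be integers with $r=\lfloor\sqrt{W/(400bS)}\rfloor\ge2$. There is a distribution on solvable search problems of depth $n$, degree $b$ and width at most $W$, whose states are pairs of rational numbers compared componentwise, for which property (ii) holds with some $M\ge W^{-2}\Phi(r^2)^{1/2}$.*

PROOF. Given in Appendix 1.

## 4. Conclusions

An inherited dominance rule can be exploited without a table, by regenerating the dominating nodes from checkpoints of increasing spacing. Among procedures that access the problem by expanding nodes, this method has the best worst-case running time for its memory, up to the polynomial factors in the Corollary. Both sides of the early disagreement therefore had a point. Dominance can be used with storage of the depth-first order, but its full benefit can require storing nearly a whole level.

The lower bounds use no complexity assumption, but they concern the expansion model only. They do not cover procedures that analyze the resource data directly, for example by linear programming or clause learning. The projects in Theorem 5 also use many resource types. It remains open whether a better tradeoff holds for a fixed number of resource types, and what the exact constant is for two criteria. No computational tests of the procedure have been made.

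## Appendix 1

**PROOF OF THEOREM 1.** The claim holds on level 0. Suppose it holds up to level $\ell$, where $\ell_{t-1}\le\ell<\ell_t$. Every node on level $\ell_{t-1}$ is dominated by a survivor. By (1), every node on level $\ell$ or $\ell+1$ is dominated by a member of $Z_\ell$ or $Z_{\ell+1}$, respectively. Hence test (a) holds exactly for undominated nodes.

Fix $y$ on level $\ell+1$, and let $U$ be the set of level-$\ell$ nodes having a child that dominates $y$. This set contains the parent of $y$. By (1), it contains every node that dominates one of its members. It therefore meets $Z_\ell$, and the sponsor $x^*$ exists. Both $U$ and $x^*$ depend only on the class of $y$.

The sponsor is undominated. Otherwise some $x'\in Z_\ell\cap U$ strictly dominates it. Since $x^*$ dominates every node held during the scan, $x'$ would have been taken when it was scanned. Then $x^*$ would dominate $x'$, a contradiction.

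Now let $y$ be undominated. By induction, exactly one $x\in P_\ell$ is equivalent to $x^*$. Since $x\in U$, it has a child that dominates $y$ and so is equivalent to $y$. The first such child passes all three tests. Tests (b) and (c) exclude every other member of the class. ∎

**PROOF OF THEOREM 2.** By Theorem 1, at most $W$ nodes enter each buffer during a run of $G_t$. A batch of fewer than $s$ nodes is taken only when the input is closed and all shallower buffers are empty, so it is the last batch on its level. Each level thus has at most $\lceil W/s\rceil$ batches. Step 3 is also executed at most $\lceil W/s\rceil$ times. Hence $G_t$ calls $G_{t-1}$ at most $r$ times.

Apart from the work inside $G_{t-1}$, one execution of Step 4 makes at most

$$W+W(1+b+\dots+b^{k_t-1})\le Wb^{k_t}\le bWr^{t-1}$$

expansions. If $N_t$ counts the expansions of $G_t$, then $N_0=0$ and $N_t\le rN_{t-1}+bWr^t$. Therefore $N_D\le DbWr^D\le nbWr^D$.

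The first $D-1$ blocks are complete, have lengths $k_t>(t-1)\log_br$, and cover fewer than $n$ levels. Thus $(D-1)(D-2)\ln r<2n\ln b$, which gives $r^D\le r^2\Phi(r)$.

A buffer receives nodes only when it holds fewer than $s$, and then receives at most $sb$. Generator $G_t$ also holds one batch with its children, one tentative sponsor per child, and a depth-first stack. This is $O(k_tbs)$ nodes in all. Only one copy of each generator is active or suspended at any time, so the total is $O(nbs)$. Finally, each scanned node and its children are compared with at most $sb$ candidates and their tentative sponsors, and tests (b) and (c) take $O(b^2)$ comparisons per batch node. ∎

**PROOF OF THEOREM 3.** Rule (3) compares the vectors $(m,(\max\{m,f_i\})_i)$ componentwise, so it is reflexive and transitive. The critical path bound is a nondecreasing function of this vector. It does not decrease along a branch, and it equals the duration at a complete schedule.

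All scheduled activities have started by time $m$. A new activity can therefore start at time $a\ge m$ exactly when its predecessors have finished by $a$ and it fits together with the activities that finish after $a$.

Let $x$ dominate $y$, and let a child of $y$ start activity $j$ at time $a$. By (3), every activity that finishes after $a$ in $x$ also does so in $y$. Thus the corresponding child of $x$ starts $j$ no later than $a$. It dominates the child of $y$ and is not deleted. This proves (1). The degree is at most $b$, because the activities that can be added to a node are pairwise unrelated.

List the activities of an optimal schedule by start time. By induction and the same feasibility criterion, this branch starts each activity no later than the optimal schedule does. Hence the tree has a solution exactly when $z$ is at least the optimum $z^*$.

For $z\le z^*$ the width is at most $W$, because a node that dominates an undeleted node is itself undeleted. Use bisection on $z\in\{0,\dots,d\}$, stopping each run at the limit in Theorem 2. A run that ends without a solution shows $z<z^*$. A run that finds a solution or would exceed the limit shows $z\ge z^*$. A final run at $z^*$ ends within the limit and gives an optimal schedule. We may assume $W\le b^n$, so all counters have polynomial length. ∎

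**PROOF OF THEOREM 4.**

*Parameters.* Put $u=5S$ and $\mu=ru$. Let $w=b^h$ be the largest power of $b$ with $nw\le W$. Then $w>W/(nb)\ge nb\mu$. In this proof let

$$k_t=\lceil\log_b(6wr^t)\rceil .$$

Let $D$ be the largest nonnegative integer with $h+1+\sum_{t=1}^D(k_t+1)\le n$, or $D=0$ if there is none. Put $M=r^D$.

Since $6b^2\le W$, we have $(k_t+1)\ln b\le t\ln r+2\ln W$ and $(h+1)\ln b\le2\ln W$. The maximality of $D$ gives

$$n\ln b<\tfrac12(D+2)^2\ln r+2(D+2)\ln W.$$

Multiplying by $2\ln r$ and completing the square yields $\ln\Phi(r)<(D+2)\ln r+2\ln W$. As $r\le W$,

$$r^D>W^{-4}\Phi(r). \tag{4}$$

If $D=0$, then $M=1$ and a single path proves the theorem. Assume $D\ge1$.

*Construction.* Words have letters in $\{0,\dots,b-1\}$. The ground set $E$ consists of two markers $\alpha,\beta$, the elements $\langle p,c\rangle$ for $1\le p\le h$, and the elements $(p,c)$ for $1\le p\le k_D$, where $c$ is a letter. Thus $|E|\le nb$. For a word $v$ put

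$$I(v)=\{\langle p,c\rangle: p\le|v|,\ c\ne v_p\},\qquad L(v)=\{(p,c): p\le|v|,\ c\ne v_p\}.$$

Levels $0,\dots,h$ form a complete $b$-ary tree, in which the node reached by $v$ has state $I(v)$. The $w$ words of length $h$ are called *tracks*, and their nodes are the *keys* of stage 0.

Stage $t=1,\dots,D$ occupies the next $k_t+1$ levels. For this stage choose a word $\lambda_i$ of length $k_t$ for each track $i$, and permutations $\pi_1,\dots,\pi_{k_t}$ of the tracks. All choices are uniform and independent, also across stages.

Key $i$ of stage $t-1$ has two children. The first is a *searcher* with the empty word and state $\{\alpha\}\cup I(i)$. The second is a *guide* with state $\{\beta\}\cup I(i)$. The following branchings then take place in steps $p=1,\dots,k_t$.

- A searcher on track $i$ with word $v$ has $b$ children, in the order of the letters. They are searchers with words $vc$ and states $\{\alpha\}\cup I(i)\cup L(vc)$.
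- The guide on track $j$ has two children. The first is a guide with the same state. The second is a *hint* with state $I(i)\cup\{(p,\lambda_{i,p})\}$, where $i=\pi_p(j)$.
- A hint has one child, a hint with the same state.

After the last step, the searcher on track $i$ with word $\lambda_i$ is key $i$ of stage $t$. The other nodes on that level have no children.

Call the tree so far the *blank* problem. To complete it, choose a key of stage $D$ uniformly and independently, and attach to it a path down to level $n$ with all states equal to $\{\alpha\}$.

Between distinct nodes of one level there is only one kind of inclusion. The hint $I(i)\cup\{(p,\lambda_{i,p})\}$ is contained in the states of those searchers on track $i$ whose $p$th letter differs from $\lambda_{i,p}$. This inclusion passes to the children within a stage, and a dominated searcher has no children at the end of the stage. Hence (1) holds.

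A level of stage $t$ has $w$ undominated searchers, $w$ guides and at most $k_tw$ hints. The width is therefore at most $nw\le W$. Every level has at most $wb^{k_D}+nw\le7bw^2M$ nodes, and $7(n+1)bw^2\le W^3$. This proves (i) and (iii).

*Short runs.* Consider a procedure that makes fewer than $M$ expansions, and fix its seed. A *start* is a pair consisting of an expansion number and a memory string. On the blank problem, call a start *fast at stage $t$* if some run of at most $r^t$ expansions from it visits at least $u$ distinct keys of stage $t$ but at most $\mu$ distinct keys of stage $t-1$. We claim that

$$\Pr(\text{a given start is fast at stage } t)\le2^{-u}. \tag{5}$$

Fix the random choices of all other stages, and write $k=k_t$. To *open* key $j$ of stage $t-1$ is to learn $\pi_p(j)$ and $\lambda_{\pi_p(j),p}$ for all $p$. For each $u$-element set $Q\subseteq\{1,\dots,r^t\}$, define the following simulation of the first $\max Q$ expansions from the start.

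The simulation opens each key of stage $t-1$ that is visited, and halts if this would require more than $\mu$ openings. Suppose an expansion reaches the last level of stage $t$ at a searcher on track $i$ with word $v$. If the number of the expansion lies in $Q$ and track $i$ has no guess yet, the simulation records $v$ as its *guess* for $\lambda_i$. In every case, it answers as though the searcher were a key exactly when $v$ is the recorded guess for track $i$. Everything else in the answer is determined by the opened keys and the fixed choices. The simulation thus learns about stage $t$ only by opening keys.

If the start is fast, let $Q$ consist of the expansions at which the first $u$ distinct keys of stage $t$ are first visited. By induction on the expansions, this simulation reproduces the true run. It therefore makes $u$ correct guesses on distinct tracks. We bound the probability of that outcome for fixed $Q$.

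After the simulation ends, open further keys until exactly $\mu$ are open. Let $R_p$ be the set of values of $\pi_p$ that have been revealed. Each opening gives, independently for each $p$, a uniform value among those not yet seen. Hence $R_1,\dots,R_k$ are independent uniform $\mu$-element sets. Given everything revealed, the letters $\lambda_{i,p}$ with $i\notin R_p$ remain independent and uniform. Guesses on a set $J$ of $u$ tracks are thus all correct with conditional probability at most

$$b^{-ku}\prod_{p=1}^k b^{|J\cap R_p|}.$$

For a fixed $J$,

$$\mathbb E\,b^{|J\cap R_p|}=\sum_{J'\subseteq J}(b-1)^{|J'|}\Pr(J'\subseteq R_p)\le\left(1+\frac{(b-1)\mu}{w}\right)^u\le e^{u/n}.$$

The set of guessed tracks is chosen adaptively, so we sum over its at most $w^u$ values. We also sum over the at most $r^{tu}$ sets $Q$. Since $k\le n$, the total is at most $(e\,w\,r^tb^{-k})^u\le(e/6)^u$. This proves (5).

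There are at most $2^{2S}$ starts, because $M\le b^n\le2^S$. Also $D\le n\le2^S$. With probability at least $1-2^{3S-u}\ge15/16$, no start is fast at any stage.

*Long runs.* Suppose no start is fast. We show by induction on $t$ that any interval of the computation on the blank problem that visits at least $u$ distinct keys of stage $t$ contains at least $r^t$ expansions.

This is clear for $t=0$. For $t\ge1$, a shorter interval would have to visit more than $\mu=ru$ distinct keys of stage $t-1$. One expansion visits at most one key of that stage. The interval would therefore contain $r$ disjoint subintervals, each visiting at least $u$ distinct keys of stage $t-1$. By induction it would contain at least $r\cdot r^{t-1}$ expansions, a contradiction.

The procedure consequently visits fewer than $u$ keys of stage $D$ in the blank problem. On the completed problem it makes the same requests up to and including its first visit to the chosen key. That key is uniform and independent of the blank problem. The probability of finding the solution is at most $1/16+u/w<1/2$. ∎

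**PROOF OF THEOREM 5.** If $D=0$, use the single path with root state $\varnothing$ and all other states $\{\alpha\}$. Otherwise use the problems just constructed.

*Rules.* For each level $\ell\ge1$ we give a list of *rules* $(A,C)$, with $A,C\subseteq E$, having the following property for every node $x$ on level $\ell-1$ and every $Y\subseteq E$:

$$Y \text{ contains the state of a child of } x \iff Y\cap C\ne\varnothing \text{ for all rules with } A\subseteq\text{state}(x). \tag{6}$$

Each node on level $\ell-1$ that is a key or is not a searcher contributes rules in which $A$ is its own state.

- If $\ell\le h$, it contributes $(A,\{e\})$ for $e\in A$, and $(A,\{\langle\ell,c\rangle,\langle\ell,c'\rangle\})$ for $c\ne c'$.
- If $\ell>h$ and it has no child, it contributes $(A,\varnothing)$.
- If $\ell>h$ and it has one child, with state $Y_1$, it contributes $(A,\{e\})$ for $e\in Y_1$.
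- If $\ell>h$ and it has two children, with states $Y_1,Y_2$, it contributes $(A,\{e,e'\})$ for $e\in Y_1$, $e'\in Y_2$.

If level $\ell$ is produced by step $p$ of a stage, we add the *searcher rules* $(\{\alpha,e\},\{e\})$ for $e\in E$ and $(\{\alpha\},\{(p,c),(p,c')\})$ for $c\ne c'$.

A contributing node is subject only to its own rules, and these give (6). For a searcher before the end of its stage, the searcher rules say that $Y$ contains its state and omits at most one element $(p,c)$. They imply the rules of any hints contained in that state, so (6) holds again. At the end of a stage, a searcher that is not a key contains a hint, whose rule $(A,\varnothing)$ cannot be met. This proves (6). Each level has $O(W|E|^2)$ rules, and no rule has both $A$ and $C$ empty.

*The project.* Take a chain of unit activities $K_1,\dots,K_{2n+2}$. For $1\le\ell\le n$, *layer* $\ell$ has an activity $[\ell,e]$ of duration 2 for each $e\in E$. This activity precedes $K_{2\ell+2}$ and, if $\ell>1$, follows $K_{2\ell-2}$. For each rule $(A,C)$ of level $\ell$, put

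$$F=\{K_{2\ell-1}\}\cup\{[\ell-1,e]:e\in A\}\cup\{[\ell,e]:e\in C\}.$$

Introduce a resource type of availability $|F|-1$, of which each member of $F$ needs one unit. It is overloaded exactly when all of $F$ is in progress. The deadline is $2n+2$, the length of the chain.

We show by induction that a node $x$ on level $\ell-1$ corresponds to a partial schedule at time $m=2\ell-2$ of the following form. The scheduled activities are $K_1,\dots,K_{2\ell-2}$ and layers $1,\dots,\ell-1$. Those still in progress are the activities $[\ell-1,e]$ with $e\in\text{state}(x)$, and they finish at $2\ell-1$. This holds for the root, whose state is empty.

At that time, $K_{2\ell-1}$ and layer $\ell$ are eligible. Delaying $K_{2\ell-1}$, or restarting an activity in progress, delays the chain and pushes the critical path bound past the deadline. Delaying a subset $Y$ of layer $\ell$ removes the conflict exactly when the right side of (6) holds. The children of $x$ have nonempty, pairwise incomparable states. These states are therefore precisely the minimal delaying alternatives that remain.

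The delayed activities start at $2\ell-1$, together with $K_{2\ell}$. No conflict arises then, because no chain activity of odd index is in progress. They finish at $2\ell+1$, in time for $K_{2\ell+2}$. The partial schedule at time $2\ell$ has the required form, which completes the induction.

The node on level $n$ extends without further conflict to a schedule of duration $2n+2$, which is optimal. Two nodes on one level have the same scheduled activities and the same decision time, so (3) reduces to inclusion of their states. Finally, a partial schedule is determined by the states along its path and reveals nothing further. ∎

**PROOF OF THEOREM 6.** We modify the proof of Theorem 4. Put $u=6S$, $\mu=ru$ and $k_t=\lceil\log_b(4r^{2t})\rceil$. Let $w=b^h$ be the largest power of $b$ with $3w\le W$. Then $w>W/(3b)\ge22r^2u$. Define $D$ and $M=r^D$ as before. The derivation of (4), with $r^2$ in place of $r$, gives $M>W^{-2}\Phi(r^2)^{1/2}$. Again assume $D\ge1$.

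States are closed intervals, and an interval dominates those it contains. This is componentwise comparison of the pairs (left end, minus right end). For a word $v$, let $[v^-,v^+]$ be the closed subinterval of $[0,1]$ whose base-$b$ expansions can begin with $v$. On levels $0,\dots,h$, the node reached by $v$ has this state. Number the tracks $1,\dots,w$.

For stage $t$, choose words $\lambda_1,\dots,\lambda_w$ of length $k_t$ and two permutations $\sigma,\sigma'$, uniformly and independently. Key $i$ of stage $t-1$ again has a searcher and a guide as children. Searchers branch as before, and the one on track $i$ with word $v$ has state $3\sigma(i)+[v^-,v^+]$.

The guide on track $j$ has state $[-j,-j]$. In step 1 it has two children, both hints, and each hint has one child in every later step. Let $a=\sigma'(j)$ and let $v$ be the first $p$ letters of $\lambda_a$. After step $p$ these hints have the states

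$$3a+[-1,v^-]\qquad\text{and}\qquad 3a+[v^+,2].$$

Key $i$ of stage $t$ is the searcher on track $i$ with word $\lambda_{\sigma(i)}$. All other nodes end with the stage. The final path has states $[0,1]$.

The two hints displayed dominate exactly those searchers on track $\sigma^{-1}(a)$ whose word is not $v$. There are no other containments between distinct nodes of a level. Hint intervals grow, searcher intervals shrink, and dominated searchers never become keys. Hence (1) holds, and the width is at most $3w$.

Opening key $j$ now reveals $\sigma(j)$, $\sigma'(j)$ and $\lambda_{\sigma'(j)}$. Consider the true run of $r^t$ expansions from a start. Let $R$ and $R'$ be the values of $\sigma$ and $\sigma'$ on the first $\mu$ keys of stage $t-1$ that it visits, adding further keys if there are fewer. Given all the words, the answers depend on the permutations only through their values at visited keys. Thus $R$ and $R'$ are independent uniform $\mu$-element sets, and

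$$\Pr(|R\cap R'|\ge u/2)\le\binom{\mu}{u/2}\left(\frac{\mu}{w}\right)^{u/2}\le\left(\frac{2e\,r^2u}{w}\right)^{u/2}\le2^{-u}.$$

Suppose the start is fast and $|R\cap R'|<u/2$. For some $Q$, the simulation then guesses $u$ distinct words $\lambda_{\sigma(i)}$ correctly. Their indices lie in $R$, while the words revealed to it have indices in $R'$. More than $u/2$ of its correct guesses therefore concern words never revealed to it. For fixed $Q$, this has probability at most $b^{-k_tu/2}$. The sum over $Q$ is at most $r^{tu}b^{-k_tu/2}\le2^{-u}$.

So (5) holds with $2^{1-u}$ on the right. Some start is fast at some stage with probability at most $2^{3S+1-u}\le1/16$. The argument for long runs is unchanged, and $1/16+u/w<1/2$. ∎
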